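# Two-Member Ensembles Are Minimax Optimal for Convex Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax excess risk of linear classification for *every* convex non-increasing margin loss, with no assumption on the data distribution or on the norm of the comparator. The rate is an explicit functional of the minimum risk of the loss. It is attained by an ensemble of two models, each fitted with Bayesian bootstrap weights.

The proof rests on a stability theorem for arbitrary convex losses in $d$ parameters. Summed over the training examples, the squared Hellinger distances between the in-sample and leave-one-out laws of a bootstrap fit are at most $2d$, and the constant is sharp. Consequently a fit can overfit only as far as its variance allows, and the ambiguity of two fits is enough to cancel the overfitting.

## 1 INTRODUCTION

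Bias-variance decompositions support two familiar beliefs: that overfitting shows up as variance, and that an ensemble can remove variance (Geman et al., 1992; Krogh and Vedelsby, 1995). Wood et al. (2022) gave bias-variance and ambiguity decompositions for margin losses and proposed them as a diagnostic for overfitting. Later work described the resulting notion of diversity (Wood et al., 2023) and the losses that decompose (Heskes, 2025). These results are identities, so they do not say how large any term is. They leave open whether the diversity of an ensemble can pay for the overfitting of its members, and how much error must remain.

In this work, we answer both questions for linear models under any convex margin loss. The main obstacle is that the models and losses are unbounded, and a margin loss may have almost no curvature on misclassified examples. Existing guarantees without boundedness assumptions treat particular losses, using purpose-built estimators (Forster and Warmuth, 2002; Qian et al., 2024).

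We study a single procedure for all losses. Fit the model twice, each time with independent exponential weights on the examples, and combine the two outputs. In detail, we prove the following.

- For arbitrary convex losses, such a fit satisfies a leave-one-out stability bound that depends only on the number of parameters (Theorem 1).
- Under any bounded evaluation loss, its generalization gap is at most of order $\sqrt{\text{variance}\cdot d/n}+d/n$. For the zero-one loss, this variance is target-independent (Theorem 2).
- For every convex non-increasing margin loss, two fits attain the minimax excess risk, which we identify up to constants that do not depend on the loss (Theorems 3 and 4). For example, it is of order $d/n$ for the squared hinge loss and $\sqrt{d/n}$ for the exponential loss.
- For the log loss with any number of classes, the combination rule can be a smoothed average of probabilities (Theorem 5).

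## 2 PRELIMINARIES

**Margin Losses** Throughout, a margin loss is a convex function $\ell:\mathbb R\to\mathbb R_+$ with infimum zero and $\ell(0)>0$. An output $f$ incurs loss $\ell(yf)$ on the label $y\in\{-1,+1\}$. The pointwise risk and minimum risk are

$$L(p,f)=p\,\ell(f)+(1-p)\,\ell(-f),\qquad \underline L(p)=\inf_{f}L(p,f).$$

The function $\underline L$ is concave and symmetric about $1/2$, with $\underline L(0)=0$ and $\underline L(1/2)=\ell(0)$. Hence it is non-decreasing on $[0,1/2]$, and $\underline L(p)/p$ is non-increasing. Wood et al. (2022) call a strictly convex differentiable loss *gradient-symmetric* if $\ell'(v)+\ell'(-v)$ is a constant $c$. In that case $\ell(v)-\ell(-v)=cv$.

**Excess Risk** A learner receives $n$ independent examples from a distribution $P$ on $\mathbb R^d\times\{-1,+1\}$ and returns a function $\hat f$, which need not be linear. Write $R(f)=\mathbb E\,\ell(Yf(\mathbf X))$, and $R(w)$ for the risk of $\mathbf x\mapsto\langle w,\mathbf x\rangle$. The minimax excess risk is

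$$\mathcal M_\ell(n,d)=\inf_{\hat f}\ \sup_P\Big\{\mathbb E\,R(\hat f)-\inf_{w\in\mathbb R^d}R(w)\Big\},$$

over all randomized learners and all distributions. We write $\varepsilon=d/n$ and assume $\varepsilon\le1/2$.

**Hellinger Distance** For probability measures $\nu$ and $\pi$, let

$$H^2(\nu,\pi)=\tfrac12\int\big(\sqrt{d\nu}-\sqrt{d\pi}\big)^2=1-\int\sqrt{d\nu\,d\pi}.$$

Then $H$ is a metric, and it cannot increase when the same map is applied to both measures. For $p,q\in[0,1]$, we write $H^2(p,q)$ for its square between the corresponding Bernoulli laws.

**The Bayesian Bootstrap** Let $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$ be strongly convex. For non-zero $\theta\in\mathbb R^N_+$, put

$$w(\theta)=\arg\min_w\sum_{i=1}^N\theta_iF_i(w).$$

A *bootstrap fit* is $w(\theta)$ with independent standard exponential weights $\theta_i$ (Rubin, 1981; Newton and Raftery, 1994). For margin losses we take

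$$F_i(w)=\ell(y_i\langle w,\mathbf x_i\rangle)+\Omega(w),$$

where $\Omega\ge0$ is a strongly convex penalty such as $\tau\|w\|^2$. The penalty only ensures a unique minimizer. No bound below involves its modulus of convexity, so $\tau>0$ may be arbitrarily small.

## 3 VARIANCE AND OVERFITTING FOR CONVEX LOSSES

### 3.1 Stability of Bootstrap Fits

To measure how much a fit reveals about one example, we compare two laws.

**Definition 1 (In-Sample and Leave-One-Out Laws).** The in-sample law $\nu_i$ is given by $\nu_i(A)=\mathbb E[\theta_i\mathbf 1\{w(\theta)\in A\}]$. The leave-one-out law $\pi_i$ is the law of $w(\theta)$ when $\theta_i$ is set to zero.

The in-sample laws describe the weighted training loss. In particular, for every $w\in\mathbb R^d$,

$$\sum_i\mathbb E_{\nu_i}F_i=\mathbb E\sum_i\theta_iF_i(w(\theta))\le\mathbb E\sum_i\theta_iF_i(w)=\sum_iF_i(w).\tag{1}$$

The leave-one-out laws describe performance on unseen examples. Our first result says that the two are close on average.

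**Theorem 1 (Hellinger Stability).** *For any $N\ge2$ and any strongly convex $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$,*

$$\sum_{i=1}^NH^2(\nu_i,\pi_i)\le2d.$$

All proofs are deferred to the appendices. The idea here is geometric. For piecewise linear losses, the weights that produce a given fit form a cone, and at most $2d$ of its facets lie off the coordinate hyperplanes. We give each facet a score in $[0,1]$ so that the scores sum to $N$. The coordinate facets then carry a total score of at least $N-2d$, and the score of the facet $\theta_i=0$ measures the overlap of $\nu_i$ and $\pi_i$ at that fit.

The constant cannot be improved. Take the $2d$ functions $(w_j\pm1)^2+\tau\|w\|^2$ and let $\tau\to0$. Leaving out one of the two functions for coordinate $j$ sends $w_j$ to $\pm1$, whereas its in-sample limit lies in $(-1,1)$. Every term of the sum therefore tends to one.

Continuous weights are also essential. With the integer weights of ordinary bagging, a weighted mean of rationally independent numbers reveals exactly which numbers were used.

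### 3.2 Bounding the Generalization Gap by the Variance

Since Theorem 1 concerns the whole law of the fit, we may evaluate the fit with a loss other than the one used to train it.

**Theorem 2 (Overfitting Requires Variance).** *In the setting of Theorem 1, let $h_1,\dots,h_N:\mathbb R^d\to[0,\Lambda]$ be measurable, and let $V=\frac1N\sum_i\operatorname{Var}_{\pi_i}(h_i)$. Then*

$$\Big|\underbrace{\frac1N\sum_i\mathbb E_{\pi_i}h_i}_{\text{leave-one-out loss}}-\underbrace{\frac1N\sum_i\mathbb E_{\nu_i}h_i}_{\text{weighted training loss}}\Big|\le4\sqrt{\frac{Vd}N}+\frac{4\Lambda d}N.$$

For the zero-one loss, $2V$ is the rate at which two independent fits disagree on a held-out input. The bound then needs no labels, whichever convex surrogate was used for training.

For our purposes, what matters is that the gap grows as $\sqrt V$. If combining models recovers a term linear in $V$, their difference is bounded whatever the value of $V$.

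## 4 OPTIMAL ENSEMBLES FOR MARGIN LOSSES

### 4.1 The Rate of a Margin Loss

Write $\check q=\min(q,1-q)$. For $0\le t\le\check q$, the Jensen gap of the minimum risk is

$$J(q,t)=\underline L(q)-\tfrac12\big(\underline L(q-t)+\underline L(q+t)\big).$$

**Definition 2 (Rate of a Loss).** The rate of $\ell$ is

$$\rho(\varepsilon)=\omega(\varepsilon)+\underline L(\varepsilon),\qquad\omega(\varepsilon)=\sup\big\{J(q,t):0\le t\le\check q,\ t^2\le\varepsilon\check q\big\}.$$

The first term is the cost of knowing a class probability only to the accuracy given by $n/d$ observations. The second is the cost of rare exceptions that the training set misses. Table 1 gives examples.

| Name | Loss $\ell(v)$ | $\underline L(p)$ for $p\le\frac12$ | Order of $\rho(d/n)$ |
|---|---|---|---|
| Squared | $(1-v)^2$ | $4p(1-p)$ | $d/n$ |
| Squared hinge | $(1-v)_+^2$ | $4p(1-p)$ | $d/n$ |
| Logistic | $\ln(1+e^{-v})$ | $-p\ln p-(1-p)\ln(1-p)$ | $(d/n)\ln(n/d)$ |
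| Laplacian | $\frac12(e^{-\lvert v\rvert}+\lvert v\rvert-v)$ | $p(1-\ln2p)$ | $(d/n)\ln(n/d)$ |
| Exponential | $e^{-v}$ | $2\sqrt{p(1-p)}$ | $\sqrt{d/n}$ |
| Canonical boosting | $\frac12(\sqrt{v^2+4}-v)$ | $2\sqrt{p(1-p)}$ | $\sqrt{d/n}$ |
| Hinge | $(1-v)_+$ | $2p$ | $\sqrt{d/n}$ |

*Table 1: Margin Losses and Their Minimax Rates.*

### 4.2 Deriving a Combination Rule

The arithmetic mean of linear models is linear, and no learner that returns a linear model has a vanishing worst-case excess risk. To see this, let $\ell$ be non-increasing, $d=1$ and $Y=1$. Let $X=-\gamma^{-2}$ with probability $\gamma$, and $X=1$ otherwise. If the learner returns $w>0$ with positive probability when all training inputs equal $1$, its expected risk diverges as $\gamma\to0$. If it does not, its excess risk at $\gamma=0$ is at least $\ell(0)$. We therefore need a non-linear rule.

**Definition 3 (Combination Rule).** Let $\Lambda=480\rho(\varepsilon)/\varepsilon$. Given outputs $f_1,\dots,f_M$ and a candidate label $y$, put

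$$h_j^y=\min\{\ell(yf_j),\Lambda\},\qquad\bar h^y=\frac1M\sum_jh^y_j,\qquad V^y=\frac1M\sum_j(h_j^y-\bar h^y)^2,$$

and $T_y=\bar h^y-V^y/(3\Lambda)$. The ensemble output $\bar f$ is the smallest minimizer of the convex function $g\mapsto\max_{y=\pm1}\{\ell(yg)-T_y\}$.

The minimizer exists because this function tends to infinity in both directions. The rule does not use the true label. It satisfies a one-sided ambiguity decomposition.

**Proposition 1 (Ambiguity Inequality).** *For every margin loss, all outputs $f_1,\dots,f_M$ and both labels $y$,*

$$\ell(y\bar f)\le\underbrace{\bar h^y}_{\text{average truncated loss}}-\underbrace{\frac{V^y}{3\Lambda}}_{\text{ambiguity}}+\ 4\rho(\varepsilon).$$

The ambiguity of a linear ensemble vanishes where $\ell$ is locally linear, but this term does not. For a decreasing gradient-symmetric loss, the rule has the closed form $\bar f=(T_{+1}-T_{-1})/c$. When no loss is truncated, this is the arithmetic mean with a variance correction:

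$$\bar f=\frac1M\sum_jf_j-\frac{V^{+1}-V^{-1}}{3c\Lambda}.$$

### 4.3 Matching Upper and Lower Bounds

The *bootstrap ensemble* draws $M$ independent bootstrap fits $w_1,\dots,w_M$ from the same training set. At an input $\mathbf x$, it combines the outputs $\langle w_j,\mathbf x\rangle$ by Definition 3.

**Theorem 3 (Risk of the Bootstrap Ensemble).** *There is a universal constant $C$ such that, for every margin loss, every distribution and every $M\ge2$,*

$$\mathbb E\,R(\bar f)\le\inf_{w\in\mathbb R^d}\{R(w)+\Omega(w)\}+C\rho(d/n).$$

**Theorem 4 (Minimax Excess Risk).** *There are universal constants $c_0,C>0$ such that, for every non-increasing margin loss, every $d\ge3$ and every $n\ge2d$,*

$$c_0\,\rho(d/n)\le\mathcal M_\ell(n,d)\le C\rho(d/n).$$

*The upper bound is attained by the two-member bootstrap ensemble with $\Omega(w)=\tau\|w\|^2$, where $\tau$ is chosen from the training and test inputs. Without monotonicity, the upper bound still holds and $\mathcal M_\ell(n,d)\ge c_0\,\omega(d/n)$.*

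The proofs give $c_0=1/680$ and $C=14000$; we have not optimized either. The last statement covers the squared loss, for which $\omega$ and $\rho$ have the same order.

Thus the difficulty of a non-increasing margin loss is determined by its minimum risk. The link function, and with it gradient-symmetry, has no effect on the rate.

### 4.4 Averaging Probabilities

For the log loss there is a simpler rule, with smaller constants. Let $p_w(y\mid\mathbf x)>0$ be a model over $K$ classes such that $-\ln p_w(y\mid\mathbf x)$ is convex in $w\in\mathbb R^d$. Logistic, probit and softmax regression are examples. Let $w_1,w_2$ be independent bootstrap fits for the functions $-\ln p_w(y_i\mid\mathbf x_i)+\Omega(w)$, and predict

$$\bar p=(1-\varepsilon)\,\frac{p_{w_1}+p_{w_2}}2+\frac\varepsilon K.$$

**Theorem 5 (Log Loss).** *For every distribution,*

$$\mathbb E[-\ln\bar p(Y\mid\mathbf X)]\le\inf_w\big\{\mathbb E[-\ln p_w(Y\mid\mathbf X)]+\Omega(w)\big\}+\frac dn\Big(18+12\ln\frac{Kn}d\Big).$$

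## 5 CONNECTIONS TO EXISTING WORK

Our results draw on three lines of research: improper learning, bagging, and leave-one-out stability.

### 5.1 Connection to Improper Learning

Hazan et al. (2014) showed that learners restricted to the logistic model must accept either slow rates or an exponential dependence on the norm of the comparator. Non-linear predictors avoid this (Foster et al., 2018; Mourtada and Gaïffas, 2022; Di Gennaro et al., 2026), although those guarantees still involve a norm bound.

The closest results to Theorem 4 are the norm-free bounds of Forster and Warmuth (2002) for the squared loss, and of Qian et al. (2024) for the squared, logistic and hinge losses. For the logistic loss, Qian et al. obtain $O(d\ln n/n)$ with a method whose worst-case cost is exponential in $d$. Theorem 4 covers every non-increasing convex loss, has no spare logarithm, and uses two convex fits.

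Our combination rule follows the pattern of the substitution function of Vovk (1998). Audibert (2009) obtained loss-dependent rates for finite classes by sequential aggregation, with lower bounds of the Assouad type that we also use.

### 5.2 Connection to Bagging

Clyde and Lee (2001) proposed bagging with Bayesian bootstrap weights. Fushiki (2005, 2010) studied bootstrap predictive distributions by asymptotic expansion in regular models, and found that they can improve on Bayesian prediction under misspecification. Theorem 5 is a finite-sample counterpart that replaces regularity by convexity.

Aden-Ali et al. (2024) showed that a majority of three fits is optimal in expectation for realizable classification. Theorem 4 is in the same spirit, but allows arbitrary noise and has leading constant one on the comparator's risk.

### 5.3 Connection to Stability and Compression

Soloff et al. (2024) proved that bagging stabilizes any algorithm with bounded outputs at a test input held fixed as examples are removed. To bound the risk, we need stability at the removed example itself, which Theorem 1 supplies.

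The classical bound of this kind counts the essential support vectors of a hard-margin classifier (Vapnik and Chervonenkis, 1974), and it extends to stable compression schemes (Bousquet et al., 2020). Theorem 1 plays the same role when every example influences the fit. Bounding the generalization gap by the information in single examples is due to Bu et al. (2020). In our setting, however, the KL-divergence from $\nu_i$ to $\pi_i$ can be infinite.

The facet scores in our proof are rescaled cone volumes of a polytope about its centroid. The inequality we use for them is known in convex geometry (see Henk and Linke, 2014; Freyer et al., 2023), and we include a short proof.

## 6 CONCLUSION

For convex losses, the overfitting of a bootstrap fit is controlled by its variance and its number of parameters. An ensemble of two fits recovers enough of that variance to be minimax optimal for every convex non-increasing margin loss.

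Our guarantees hold in expectation and concern exact minimizers. We leave open high-probability bounds, and the extension to early-stopped boosting over infinite dictionaries.

## A Proofs for Section 3

Write $|\theta|=\sum_i\theta_i$, and let $\mu$ have density $e^{-|\theta|}$ on $\mathbb R^N_+$. Let $\mu_i^{\rm in}(d\theta)=\theta_i\,\mu(d\theta)$, and let $\mu_i^{\rm out}$ be obtained from $\mu$ by setting $\theta_i=0$. The images of these two probability measures under $w(\cdot)$ are $\nu_i$ and $\pi_i$.

We first require two lemmas.

**Lemma 1.** *Let $S\subseteq\mathbb R_+^N$ be a full-dimensional polyhedral cone with at most $k$ facets that do not lie in a coordinate hyperplane. Then*

$$\sum_{i=1}^N\sqrt{\mu_i^{\rm in}(S)\,\mu_i^{\rm out}(S)}\ge(N-k)\,\mu(S).$$

*Proof.* For each facet $G$, with inner unit normal $a_G$, define

$$\sigma_G=\int_Ge^{-|\theta|},\qquad m_G=\int_S\langle a_G,\theta\rangle\,d\mu,\qquad r_G=\frac{\sigma_Gm_G}{\mu(S)^2},$$

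where the first integral is with respect to surface measure.

*The scores $r_G$ sum to $N$.* Apply the divergence theorem to the field $e^{-|\theta|}u$ for a constant vector $u$. The field decays exponentially on $S$, so

$$\langle\mathbf 1,u\rangle\,\mu(S)=\sum_G\langle a_G,u\rangle\,\sigma_G.$$

Take $u=\int_S\theta\,d\mu$, so that $\langle a_G,u\rangle=m_G$. Under $\mu$, the sum $|\theta|$ has mean $N$ and is independent of $\theta/|\theta|$. As $S$ is a cone, $\langle\mathbf 1,u\rangle=N\mu(S)$. Hence $\sum_Gr_G=N$.

*Each score is at most one.* For $s\ge0$, let $T(s)=\mu(S\cap\{\langle a_G,\theta\rangle\ge s\})$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $T$ is log-concave. Every point in the relative interior of $G$ stays in $S$ when moved a short distance along $a_G$. By Fatou's lemma, the right derivative therefore satisfies $T'(0)\le-\sigma_G$. Since $T(0)=\mu(S)$, log-concavity gives

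$$T(s)\le\mu(S)\,e^{-s\sigma_G/\mu(S)},\qquad m_G=\int_0^\infty T(s)\,ds\le\frac{\mu(S)^2}{\sigma_G}.$$

Thus $r_G\le1$, and the facets in coordinate hyperplanes have total score at least $N-k$.

If $G$ lies in $\{\theta_i=0\}$, then $\sigma_G=\mu_i^{\rm out}(S)$ and $m_G=\mu_i^{\rm in}(S)$. The $i$th term of the sum is then $\sqrt{r_G}\,\mu(S)\ge r_G\,\mu(S)$. Adding these terms proves the claim. ∎

**Lemma 2.** *Let each $F_i(w)=\max_k\{\langle a_{ik},w\rangle+b_{ik}\}$ be a finite maximum that tends to infinity as $\|w\|\to\infty$. Define*

$$Q=\{(w,t)\in\mathbb R^{d+N}:t_i\ge\langle a_{ik},w\rangle+b_{ik}\text{ for all }i,k\}.$$

*Assume that*

1. *any $d$ or fewer of the vectors $a_{ik}$ are linearly independent;*
2. *at each point of $Q$, the normals $(-a_{ik},e_i)$ of the tight constraints are linearly independent.*

*Then there is a measurable choice of minimizers $w(\theta)$ for which $\sum_iH^2(\nu_i,\pi_i)\le2d$.*

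*Proof.* On $Q$, every $t_i$ is bounded below and tends to infinity with $\|w\|$, so $Q$ contains no line. For each $\theta\ge0$, the minimum of $\langle\theta,t\rangle$ over $Q$ is therefore attained at a vertex. For a vertex $v=(w_v,t_v)$, let $S_v$ be the set of $\theta$ for which $v$ is optimal. When $\theta\in S_v$, the point $w_v$ minimizes $\sum_i\theta_iF_i$.

*Counting facets.* By assumption 2, exactly $N+d$ constraints are tight at $v$, and their normals form a basis. Expanding

$$(0,\theta)=\sum_{(i,k)\text{ tight}}\lambda_{ik}(\theta)\,(-a_{ik},e_i)$$

defines linear forms $\lambda_{ik}$ with $\sum_k\lambda_{ik}(\theta)=\theta_i$. By linear programming duality, $S_v$ is the cone on which all these forms are non-negative.

Every index $i$ has a tight constraint, since the normals span. If it has exactly one, the corresponding inequality is $\theta_i\ge0$. Suppose that $s$ indices have more than one. They account for $d+s$ constraints, and $d+s\ge2s$ gives $s\le d$. So $S_v$ has at most $2d$ facets off the coordinate hyperplanes.

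*The cones have disjoint interiors.* Suppose that $S_v\cap S_{v'}$ has an interior point $\theta$. Then $\langle\cdot,t_v-t_{v'}\rangle$ vanishes on an open set, so $t_v=t_{v'}$. Consider the constraints at $v$ with $\lambda_{ik}(\theta)>0$. By complementary slackness they are also tight at $v'$, so their vectors $a_{ik}$ are orthogonal to $w_v-w_{v'}$.

These vectors satisfy $\sum\lambda_{ik}(\theta)a_{ik}=0$. By assumption 1, there are more than $d$ of them and they span $\mathbb R^d$. Hence $w_v=w_{v'}$, and $v=v'$.

*Summing over cones.* The full-dimensional cones $S_v$ cover $\mathbb R^N_+$. Their overlaps are null for $\mu$ and for each $\mu_i^{\rm in}$. They are also null for $\mu_i^{\rm out}$: two cones sharing an $(N-1)$-dimensional piece of $\{\theta_i=0\}$ would share interior points, as both lie on the same side of that hyperplane.

Assign each $\theta$ to the first full-dimensional cone $S_v$ containing it, and set $w(\theta)=w_v$. Since $w(\theta)$ is a function of the cone, Lemma 1 gives

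$$\sum_i\big(1-H^2(\nu_i,\pi_i)\big)\ge\sum_v\sum_i\sqrt{\mu_i^{\rm in}(S_v)\,\mu_i^{\rm out}(S_v)}\ge(N-2d)\sum_v\mu(S_v)=N-2d,$$

where $v$ ranges over the vertices with full-dimensional cones. ∎

**Proof of Theorem 1.** For each integer $m$, choose finite maxima of affine functions $F_i^{(m)}$ with $|F_i^{(m)}-F_i|<1/m$ on the ball of radius $m$.

A small perturbation of the coefficients enforces both assumptions of Lemma 2. Assumption 1 holds for almost all slopes. Given the slopes, a set of constraints with dependent normals can be tight at one point only if the intercepts satisfy a non-trivial linear equation. So assumption 2 holds for almost all intercepts.

Choose a sphere about the origin on which each $F_i$ exceeds $F_i(0)+1$. For large $m$, each $F^{(m)}_i$ exceeds $F_i^{(m)}(0)+1/2$ on this sphere, and by convexity it tends to infinity. Lemma 2 then provides minimizers $w^{(m)}(\theta)$ whose laws satisfy

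$$\sum_iH^2\big(\nu_i^{(m)},\pi_i^{(m)}\big)\le2d.$$

Fix $\theta\ne0$ and any sphere centred at $w(\theta)$. For large $m$, the function $\sum_i\theta_iF_i^{(m)}$ is larger everywhere on the sphere than at its centre. By convexity, $w^{(m)}(\theta)$ lies inside. Hence $w^{(m)}(\theta)\to w(\theta)$, and $\nu_i^{(m)}\to\nu_i$ and $\pi_i^{(m)}\to\pi_i$ weakly.

Finally, $H^2$ is jointly lower semicontinuous under weak convergence, because

$$H^2(\nu,\pi)=\sup_\phi\Big\{1-\tfrac12\int e^\phi\,d\nu-\tfrac12\int e^{-\phi}\,d\pi\Big\}$$

over bounded continuous $\phi$. The bound therefore passes to the limit. ∎

**Proof of Theorem 2.** Fix $i$. Let $a^2$ and $b^2$ be densities of $\pi_i$ and $\nu_i$ with respect to a common measure, with $a,b\ge0$, and put $g=h_i-\mathbb E_{\pi_i}h_i$. We have $|g|\le\Lambda$ and $a^2-b^2=2a(a-b)-(a-b)^2$. By Cauchy–Schwarz,

$$|\mathbb E_{\pi_i}h_i-\mathbb E_{\nu_i}h_i|=\Big|\int g\,(a^2-b^2)\Big|\le\sqrt{8\operatorname{Var}_{\pi_i}(h_i)\,H^2(\nu_i,\pi_i)}+2\Lambda H^2(\nu_i,\pi_i).$$

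Average over $i$, apply Cauchy–Schwarz to the first term, and use Theorem 1. ∎

## B Proofs for Section 4

We abbreviate $\rho=\rho(\varepsilon)$ and $\omega=\omega(\varepsilon)$.

### B.1 The Combination Rule

**Lemma 3.** *If $p$ is a random variable in $[0,1]$ with mean $q$, then*

$$\underline L(q)-\mathbb E\,\underline L(p)\le4\rho+\frac{80\rho}\varepsilon\,\mathbb E\,H^2(p,q).$$

*Proof.* By symmetry, assume $q\le1/2$. If $q\le\varepsilon$, the left side is at most $\underline L(\varepsilon)\le\rho$.

Otherwise $\underline L$ has a supergradient $s$ at $q$ with $0\le s\le\underline L(q)/q\le\rho/\varepsilon$. The left side equals $\mathbb E\,B(p)$, where

$$B(p)=\underline L(q)+s(p-q)-\underline L(p)\ge0.$$

We bound $B$ pointwise. With $t=|p-q|$,

$$H^2(p,q)\ge\tfrac12(\sqrt p-\sqrt q)^2\ge\frac{t^2}{4(p+q)}\ge\frac{t^2}{4(2q+t)}.$$

If $t\ge q/2$, then $H^2(p,q)\ge t/20$, and

$$B(p)\le\frac{(q+t)\rho}\varepsilon\le\frac{3t\rho}\varepsilon\le\frac{60\rho}\varepsilon H^2(p,q).$$

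If $0<t<q/2$, then $H^2(p,q)\ge t^2/(10q)$, and $B(p)\le B(q+t)+B(q-t)=2J(q,t)$. Put $k=\lceil t\sqrt{2/(\varepsilon q)}\rceil$ and $t_0=t/k$. Summing second differences gives

$$J(q,t)=\sum_{|j|<k}(k-|j|)\,J(q+jt_0,t_0).$$

Each point $q+jt_0$ is at distance at least $q/2$ from $\{0,1\}$, while $t_0\le q/2$ and $t_0^2\le\varepsilon q/2$. So every Jensen gap in the sum is at most $\omega$. The coefficients sum to $k^2\le2+4t^2/(\varepsilon q)$. Therefore

$$B(p)\le2k^2\omega\le4\omega+\frac{80\,\omega}\varepsilon H^2(p,q).\qquad∎$$

**Proof of Proposition 1.** Write $q_{+1}=q$ and $q_{-1}=1-q$. The function $\sum_yq_y(\ell(yg)-T_y)$ is continuous, convex in $g$ and affine in $q\in[0,1]$. By the minimax theorem,

$$\min_g\max_y\{\ell(yg)-T_y\}=\max_{q\in[0,1]}\Big\{\underline L(q)-\sum_yq_yT_y\Big\}.$$

Fix $q$, and put $\bar h=\sum_yq_y\bar h^y$ and $\bar V=\sum_yq_yV^y$. We must show that $\underline L(q)\le\bar h-\bar V/(3\Lambda)+4\rho$.

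Define

$$u_j^y=1-\frac{h_j^y-\bar h^y}{2\Lambda}\in[\tfrac12,\tfrac32].$$

For each $y$, these numbers average to one over $j$. Construct a pair $(Y,I)$ as follows. Draw $Y=y$ with probability $q_y$, then draw $j$ with probability $u_j^Y/M$. Set $I=j$ if $\ell(Yf_j)\le\Lambda$. Otherwise set $I$ to a new symbol $*_Y$ that reveals the label.

Let $\beta$ be the probability of the second case, and let $p=\Pr(Y=1\mid I)$, which has mean $q$. When $I=j$ we have $\underline L(p)\le L(p,f_j)$. When the label is revealed we have $\underline L(p)=0$. Hence

$$\mathbb E\,\underline L(p)\le\sum_yq_y\frac1M\sum_ju_j^yh_j^y-\Lambda\beta=\bar h-\frac{\bar V}{2\Lambda}-\Lambda\beta.\tag{2}$$

Let $\Pi$ be the law of $(Y,I)$, and $\Pi_1$ the product of its marginals. Let $\Pi_0$ be the product of the law of $Y$ and the uniform law on $\{1,\dots,M\}$. Since the $u_j^y$ average to one,

$$1-\frac1M\sum_j\sqrt{u_j^y}=\frac1{2M}\sum_j\Big(1-\sqrt{u^y_j}\Big)^2\le\frac{V^y}{8\Lambda^2}.$$

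For the truncated indices we use $\sqrt{u_j^y}\le\sqrt2\,u_j^y$. Together these give

$$H^2(\Pi,\Pi_0)\le\frac{\bar V}{8\Lambda^2}+\sqrt2\,\beta.$$

The distance $H(\Pi_1,\Pi_0)$ is the distance between the $I$-marginals of $\Pi$ and $\Pi_0$, so it is at most $H(\Pi,\Pi_0)$. By the triangle inequality,

$$\mathbb E\,H^2(p,q)=H^2(\Pi,\Pi_1)\le4H^2(\Pi,\Pi_0).$$

Now apply Lemma 3, noting that $80\rho/\varepsilon=\Lambda/6$, and use (2):

$$\underline L(q)\le\bar h-\frac{\bar V}{2\Lambda}-\Lambda\beta+4\rho+\frac{\bar V}{12\Lambda}+\frac{2\sqrt2}3\Lambda\beta\le\bar h-\frac{\bar V}{3\Lambda}+4\rho.\qquad∎$$

### B.2 Upper Bounds

**Proof of Theorem 3.** Fix any $N=n+1$ examples, and let $h_i(w)=\min\{\ell(y_i\langle w,\mathbf x_i\rangle),\Lambda\}$. Let $\bar f^{-i}$ be the ensemble trained without example $i$. Its members are independent draws from $\pi_i$.

The expected empirical variance of $M\ge2$ independent draws is at least half their variance. So Proposition 1 gives

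$$\mathbb E\,\ell\big(y_i\bar f^{-i}(\mathbf x_i)\big)\le\mathbb E_{\pi_i}h_i-\frac{\operatorname{Var}_{\pi_i}(h_i)}{6\Lambda}+4\rho.$$

Average over $i$ and apply Theorem 2, using $d/N\le\varepsilon$ and

$$4\sqrt{V\varepsilon}\le\frac V{6\Lambda}+24\Lambda\varepsilon.$$

The variance terms cancel. Since $h_i\le F_i$, inequality (1) yields

$$\frac1N\sum_i\mathbb E\,\ell\big(y_i\bar f^{-i}(\mathbf x_i)\big)\le\min_w\Big\{\frac1N\sum_i\ell(y_i\langle w,\mathbf x_i\rangle)+\Omega(w)\Big\}+28\Lambda\varepsilon+4\rho.\tag{3}$$

The remainder equals $13444\rho$.

Now draw the $N$ examples independently from $P$. By exchangeability, the left side of (3) has expectation $\mathbb E\,R(\bar f)$. The expected minimum on the right is at most $\inf_w\{R(w)+\Omega(w)\}$. ∎

**Proof of Theorem 5.** Fix $N=n+1$ examples. In this proof let $\Lambda=\ln(K/\varepsilon)$ and

$$h_i(w)=-\ln\big((1-\varepsilon)p_w(y_i\mid\mathbf x_i)+\varepsilon/K\big)\in[0,\Lambda].$$

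Then $h_i\le F_i-\ln(1-\varepsilon)\le F_i+2\varepsilon$. The loss of the ensemble on example $i$ is

$$\frac{h_i(w_1)+h_i(w_2)}2-\ln\cosh\frac{h_i(w_1)-h_i(w_2)}2.$$

For $u\ge0$ we have $\tanh u\ge u/(1+u)$, and hence $\ln\cosh u\ge u^2/(2+2u)$. Here the argument has absolute value at most $\Lambda/2$. So, for independent draws from $\pi_i$, the expected ensemble loss is at most

$$\mathbb E_{\pi_i}h_i-\frac{\operatorname{Var}_{\pi_i}(h_i)}{4+2\Lambda}.$$

Average over $i$, and apply Theorem 2 with $4\sqrt{V\varepsilon}\le V/(4+2\Lambda)+(16+8\Lambda)\varepsilon$. By (1), the leave-one-out loss is at most

$$\min_w\frac1N\sum_iF_i(w)+(18+12\Lambda)\varepsilon.$$

Taking expectations over the examples, as in Theorem 3, completes the proof. ∎

### B.3 The Minimax Rate

**Proof of Theorem 4.**

*Upper bound.* Given the $n$ training inputs and the test input, let $\tau$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that, for every labelling of these $N=n+1$ inputs,

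$$\min_w\Big\{\frac1N\sum_i\ell(y_i\langle w,\mathbf x_i\rangle)+\tau\|w\|^2\Big\}\le\inf_w\frac1N\sum_i\ell(y_i\langle w,\mathbf x_i\rangle)+\rho.$$

Such a number exists because there are finitely many labellings and $\rho>0$. It is a symmetric function of the $N$ inputs, so all $N$ leave-one-out problems use the same penalty and (3) applies. Taking expectations bounds the excess risk by $13445\rho$.

For the lower bounds we put a prior on $P$. By conditioning on its internal randomness, we may take the learner to be deterministic.

*Lower bound by $\omega$.* Fix $q$ and $t>0$ as in Definition 2. Let $\mathbf X$ be uniform on the standard basis $e_1,\dots,e_d$, and let $\Pr(Y=1\mid e_j)=q+\sigma_jt$, with independent uniform signs $\sigma_j$. The infimum of $R(w)$ is $\frac1d\sum_j\underline L(q+\sigma_jt)$.

Fix $j$ and all the other signs, and let $P_\pm$ be the laws of the training set when $\sigma_j=\pm1$. For any output $g$ at $e_j$, the two non-negative quantities $L(q\pm t,g)-\underline L(q\pm t)$ have average at least $J(q,t)$. The expected excess risk at $e_j$ is therefore at least $J(q,t)\int\min(dP_+,dP_-)$. We also have

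$$H^2(q+t,q-t)=1-\sqrt{q^2-t^2}-\sqrt{(1-q)^2-t^2}\le\frac{t^2}q+\frac{t^2}{1-q}\le2\varepsilon.$$

The input $e_j$ has probability $1/d$, and $n\ge4$. By Cauchy–Schwarz and independence,

$$\int\min(dP_+,dP_-)\ge\frac12\Big(\int\sqrt{dP_+dP_-}\Big)^2\ge\frac12\Big(1-\frac2n\Big)^{2n}\ge\frac1{512}.$$

Averaging over $j$ and taking the supremum over $q,t$ gives $\mathcal M_\ell(n,d)\ge\omega/512$. Monotonicity has not been used so far.

*Lower bound by $\underline L(\varepsilon)$.* Let $k=\lfloor d/3\rfloor\ge d/5$ and $m=\lceil4n/k\rceil\le21/\varepsilon$. In each of $k$ disjoint blocks of three coordinates, place the $m$ points

$$\big(\cos(2\pi a/m),\ \sin(2\pi a/m),\ 1\big),\qquad a=1,\dots,m.$$

Let $\mathbf X$ be uniform on these $km$ points. Independently in each block, label one uniformly chosen point positive and the rest negative. A line separates any vertex of a regular polygon from the others, so some $w$ gives every point a positive margin. Since $\ell$ decreases to zero, scaling $w$ shows that $\inf_wR(w)=0$.

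Fix a block. By Markov's inequality, it receives at most $m/2$ training inputs with probability at least $1/2$. The inputs are independent of the positive point. So, with probability at least $1/4$, the block has $U\ge m/2$ unseen points and the positive point is among them.

Given such a training set, each unseen point in the block is positive with probability $1/U$. The block's expected contribution to the risk is then at least

$$\frac U{km}\,\underline L(1/U)\ge\frac1{2k}\,\underline L(1/m).$$

Summing over the blocks and using concavity,

$$\mathcal M_\ell(n,d)\ge\tfrac18\underline L(1/m)\ge\tfrac18\underline L(\varepsilon/21)\ge\underline L(\varepsilon)/168.$$

The two lower bounds together give $\rho\le680\,\mathcal M_\ell(n,d)$. ∎

### B.4 The Rates in Table 1

For $\underline L(p)=4p(1-p)$ we have $J(q,t)=4t^2$, so $\omega=2\varepsilon$. For the hinge loss, $J(q,t)\le2t$ with equality at $q=1/2$, so $\omega=\sqrt{2\varepsilon}$.

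For the remaining losses, $|\underline L''(p)|=O(\check p^{-a})$. Here $a=1$ for the logistic and Laplacian losses, and $a=3/2$ for the exponential and canonical boosting losses. Since $a<2$,

$$J(q,t)=\frac12\int_{-t}^t(t-|s|)\,|\underline L''(q+s)|\,ds=O(t^2\check q^{-a}).$$

The constraint $t^2\le\min(\check q^2,\varepsilon\check q)$ gives $\omega=O(\varepsilon)$ when $a=1$, and $\omega=O(\sqrt\varepsilon)$ when $a=3/2$. In both cases $\rho$ has the order of $\underline L(\varepsilon)$.
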